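\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Proposition}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Block Averaging: An Elementary Convergence Proof for Latent Objective Discovery in Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun and Shi give a two-part convergence guarantee for their actor-critic algorithm with latent objective discovery (LOD). The first part says that, under a fixed policy, each linear critic converges almost surely to its projected Bellman fixed point. We prove this at full strength in about a page. One second-moment identity shows that the noise vanishes over blocks of time, and one deterministic inequality then gives boundedness and convergence together. The proof uses no limiting ODE, stability theorem, Poisson equation, mixing rate, strong law or martingale convergence theorem. The second part says that the actor converges almost surely to an asymptotically stable equilibrium. We show that this is false as stated, even when one equilibrium attracts every solution of the limiting ODE. We then use the same two estimates to determine, up to a null set, the sample paths on which it holds.
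\end{abstract}

\section{Introduction}

Actor-critic methods in multi-agent reinforcement learning (MARL) estimate value functions by temporal-difference (TD) learning along a single trajectory. In the LOD framework of \citet{sun2025}, $N$ agents share $K$ critics, one for each latent objective, and each agent follows its own mixture of them. The theory consists of a critic theorem and an actor theorem built on it (their Theorems 3.1 and 3.2). The critic theorem is a version of the convergence of average-reward TD learning \citep{tsitsiklis1999}. It is hard for two reasons: the samples are \emph{Markovian}, and the noise multiplies an iterate that is \emph{not known to be bounded}.

\medskip
\noindent\textbf{Limitations of Existing Convergence Proofs.} \citet{sun2025} meet these difficulties by citing an ODE theorem for Markov noise \citep{borkar2008} and the stability lemmas of \citet{zhang2018}. The classical proof rests on the Poisson-equation theory of \citet{benveniste1990}. The most direct self-contained proofs we know group the iterations into blocks, estimate conditional moments of the iterate-dependent error by geometric mixing, and finish with a supermartingale argument \citep{bertsekas1996,qian2026,zhang2025}. Sample-path analyses avoid these moment estimates, but they need a strong limit theorem for the noise as input. Appendix~\ref{app:related} gives a fuller comparison. This leads to our question:
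\begin{center}
\textit{How little probability is needed to prove that the critic converges almost surely?}
\end{center}

\noindent\textbf{Our Contribution: Convergence via Block Averaging.} We average the \emph{coefficients} of the recursion, which are bounded, and never take an expectation of a critic iterate. We also sum the noise only over \emph{whole, disjoint} blocks. For martingale differences the squared block sums have finite total expectation, so they tend to zero, and no maximal inequality is needed. Applying this fact repeatedly handles Markov noise. The only nontrivial outside result is that the powers of a finite irreducible aperiodic transition matrix converge. Our results are the following.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item We prove the critic theorem under its original assumptions, including stepsizes that are not monotone. The entire proof is Appendices~\ref{app:avg}--\ref{app:critic}.
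\item We give two counterexamples to the actor theorem, which therefore has no proof at its stated strength.
\item We prove a corrected actor theorem. Its two extra conditions are also necessary for the original conclusion.
\end{itemize}

\section{Our Method: Block Averaging}\label{sec:method}

\noindent\textbf{Preliminaries.} The state space $\mathcal S$ and joint action space $\mathcal A=\prod_{i=1}^N\mathcal A^i$ are finite. The transition kernel is $P(s'|s,a)$, and the joint policy is $\pi_\theta(a|s)=\prod_i\pi^i_{\theta^i}(a^i|s)$ with $\theta\in\Theta=\prod_i\Theta^i$. Write $p_\theta$ for the induced transition matrix on states and $P^\theta(s',a'|s,a)=P(s'|s,a)\pi_\theta(a'|s')$ for the one on state-action pairs. We use the Euclidean norm and its operator norm.

At time $t$, the average-reward algorithm of \citet[Algorithm 2]{sun2025} draws $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and observes $s_{t+1}$. From the rewards it computes latent rewards $f_t^k$ and weights $\gamma_{it}(k)$, $1\le k\le K$. It then draws a target action $\tilde a_{t+1}\sim\pi_{\theta_t}(\cdot|s_{t+1})$. With features $\phi_t=\phi(s_t,a_t)$ and $\tilde\phi_t=\phi(s_{t+1},\tilde a_{t+1})$, the updates are
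\begin{align}
\mu^k_{t+1}&=\mu^k_t+\alpha_t(f_t^k-\mu_t^k),\label{eq:mu}\\
\omega^k_{t+1}&=\omega^k_t+\alpha_t\big(f_t^k-\mu_t^k+(\tilde\phi_t-\phi_t)^\top\omega_t^k\big)\phi_t,\label{eq:omega}\\
\theta^i_{t+1}&=\mathcal L_0^i(\theta_t^i+\beta_tG_t^i),\qquad
G_t^i=\Psi^i(\theta_t,s_t,a_t)\sum_k\gamma_{it}(k)\,\omega^k_{t+1}.\label{eq:theta}
\end{align}
Here $\alpha_t,\beta_t>0$ are deterministic stepsizes, $\mathcal L_0^i$ is a projection, and
\[
\Psi^i(\theta,s,a)=\nabla_{\theta^i}\log\pi^i_{\theta^i}(a^i|s)\,\Big(\phi(s,a)-\sum_{u\in\mathcal A^i}\pi^i_{\theta^i}(u|s)\,\phi(s,u,a^{-i})\Big)^{\!\top},
\]
so that $G_t^i$ is the score times the advantage. Let $\F_t$ be the history just before $a_t$ is drawn.

We make explicit two conventions on which the original analysis relies. First, $\pi_\theta$ is positive and continuously differentiable in $\theta$, and $p_\theta$ is irreducible and aperiodic, with stationary law $d_\theta$. This is Assumption 2.2 of \citet{zhang2018}. Second, $f_t^k$ has conditional mean $R^k(s_t,a_t)$ given $\F_t$ and $a_t$. We allow slightly more: it is enough that $f_t^k=\hat f_t^k+o(1)$ almost surely, where $\hat f_t^k$ is uniformly bounded, $\F_{t+1}$-measurable and has this conditional mean. Finally, set
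\begin{gather*}
D_\theta=\operatorname{diag}\big(d_\theta(s)\pi_\theta(a|s)\big),\qquad J^k_\theta=\one^\top D_\theta R^k,\\
T_\theta^k(Q)=R^k-J_\theta^k\one+P^\theta Q.
\end{gather*}

\subsection{Framework: Sequences That Agree on Blocks}

Let $\eta_t>0$ be deterministic, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. For $\delta\in\{1,\frac12,\frac13,\dots\}$ and a sequence $X=(X_t)$ of numbers, vectors or matrices, define
\[
\I_n=\{t:\ n\delta\le\eta_0+\dots+\eta_{t-1}<(n+1)\delta\},\qquad S_n(X)=\sum_{t\in\I_n}\eta_tX_t.
\]
The blocks $\I_n$ are consecutive finite intervals. Their weights $\sum_{t\in\I_n}\eta_t$ tend to $\delta$ because $\eta_t\to0$. Hence
\begin{equation}\label{eq:trivial}
\limsup_n\|S_n(X)\|\le\delta\limsup_t\|X_t\|.
\end{equation}
We write
\[
X_t\approx Y_t\quad\text{if}\quad \lim_{n\to\infty}S_n(X-Y)=0\ \text{ for every such }\delta.
\]
This equivalence relation respects linear combinations and ignores finitely many terms. By \eqref{eq:trivial}, it also ignores terms that tend to zero.

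\begin{Lemma}[Averaging]\label{lem:avg}
Let $(\F_t)$ be any filtration, and let $X_t$ be uniformly bounded and $\F_{t+1}$-measurable. The following hold almost surely.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $X_t\approx\E[X_t|\F_t]$.
\item Suppose $\E[X_t|\F_t]=h(s_t)$, where $(s_t)$ is a finite irreducible aperiodic Markov chain with respect to $(\F_t)$, with stationary law $d$. Then $X_t\approx\bar h:=\sum_sd(s)h(s)$.
\end{enumerate}
\end{Lemma}

\subsection{Block Contraction for Linear Recursions}

The second lemma is deterministic and will be applied to one sample path at a time.

\begin{Lemma}[Contraction]\label{lem:lin}
Let $x_{t+1}=x_t+\eta_t(b_t-A_tx_t)$, with $A_t$ and $b_t$ bounded. Suppose $A_t\approx B_t$, where $x^\top B_tx\ge2c\|x\|^2$ for some $c>0$ and all $x,t$. Then $x_t$ is bounded. If also $b_t\approx0$, then $x_t\to0$.
\end{Lemma}

The two lemmas are proved in Appendices~\ref{app:avg} and~\ref{app:lin}.

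\section{Theoretical Results}\label{sec:theory}

The assumptions are numbered as in \citet{sun2025}.

\begin{Assumption}\label{a1}
The rewards $r_t^i$ and latent rewards $f_t^k$ are bounded by a constant.
\end{Assumption}
No bound is imposed on the critic iterates.

\begin{Assumption}\label{a2}
Each $\Theta^i$ is compact and convex, and $\mathcal L_0^i$ is the nearest-point map onto it.
\end{Assumption}
This concerns only the actor. We add convexity so that the nearest point is unique. The original also asks that $\Theta$ contain a local minimum of the average reward. We do not need this, although both counterexamples satisfy it.

\begin{Assumption}\label{a3}
$\sum_t\alpha_t=\sum_t\beta_t=\infty$, $\sum_t(\alpha_t^2+\beta_t^2)<\infty$, and $\beta_t=o(\alpha_t)$.
\end{Assumption}
Either sequence can therefore serve as $\eta_t$.

\begin{Assumption}\label{a4}
Almost surely, $\gamma_{it}$ converges to a fixed vector $\gamma_i\in\mathbb R^K$ for each $i$.
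\end{Assumption}
Let $\Gamma_t$ and $\Gamma$ have these vectors as rows. The ridge estimate $f_t=(\Gamma_t^\top\Gamma_t+\lambda I)^{-1}\Gamma_t^\top r_t$, $\lambda>0$, then meets our convention on latent rewards: replace $\Gamma_t$ by $\Gamma$ to get $\hat f_t$.

\begin{Assumption}\label{a5}
The matrix $\Phi$ with rows $\phi(s,a)^\top$ has independent columns, and their span does not contain $\one$.
\end{Assumption}
Equivalently, $\Phi u$ is a constant vector only for $u=0$.

\begin{Theorem}[Convergence of the critic step]\label{thm:critic}
Let Assumptions~\ref{a1} and \ref{a3}--\ref{a5} hold, and fix $\theta_t\equiv\theta$. For each $k$, the equation
\begin{equation}\label{eq:fixed}
\Phi^\top D_\theta\big(T_\theta^k(\Phi\omega)-\Phi\omega\big)=0
\end{equation}
has exactly one solution $\omega^k_\theta$. From any initialization, $\mu_t^k\to J_\theta^k$ and $\omega_t^k\to\omega_\theta^k$ almost surely.
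\end{Theorem}

This is Theorem 3.1 of \citet{sun2025}. The proof is in Appendix~\ref{app:critic}.

Their Theorem 3.2 asserts that $\theta_t$ converges almost surely to an asymptotically stable equilibrium of
\begin{equation}\label{eq:ode}
\dot\theta=\lim_{h\downarrow0}\frac{\mathcal L_0(\theta+hg(\theta))-\theta}{h},\qquad
g^i(\theta)=\E_{s\sim d_\theta,\,a\sim\pi_\theta}\big[\Psi^i(\theta,s,a)\big]\sum_k\gamma_i(k)\,\omega_\theta^k,
\end{equation}
where $\mathcal L_0=(\mathcal L_0^i)_i$ is the projection onto $\Theta$. Section~\ref{sec:counter} refutes this assertion.

To state the correction, call a Lipschitz path $[0,\infty)\to\Theta$ a \emph{solution} if it satisfies \eqref{eq:ode} almost everywhere. We do not assume uniqueness. The \emph{basin} of a nonempty compact set $\K\subset\Theta$ consists of the points from which every solution converges to $\K$. The set $\K$ is \emph{asymptotically stable} if its basin contains a neighborhood of $\K$ in $\Theta$ and, for each $\varepsilon>0$, all solutions starting close enough to $\K$ stay within $\varepsilon$ of it.

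\begin{Theorem}[Convergence of the actor step, corrected]\label{thm:actor}
Let Assumptions~\ref{a1}--\ref{a5} hold, and run \eqref{eq:mu}--\eqref{eq:theta} together. Almost surely on the event $\mathcal E=\{\theta_{t+1}-\theta_t\to0\}$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\omega_t^k-\omega^k_{\theta_t}\to0$ for every $k$;
\item if a cluster point of $(\theta_t)$ lies in the basin of an asymptotically stable compact set $\K$, then $\dist(\theta_t,\K)\to0$.
\end{enumerate}
If each step $\beta_tG_t^i$ in \eqref{eq:theta} is truncated to length at most $\sqrt{\beta_t}$, then (i) and (ii) hold with probability one.
\end{Theorem}

The proof is in Appendix~\ref{app:actor}. Take $\K$ to be a single point. Then, outside a null set, $\theta_t$ converges to an asymptotically stable equilibrium \emph{if and only if} its increments tend to zero and it has a cluster point in the basin of one. Also, bounded critics imply $\mathcal E$ by \eqref{eq:theta}, and (i) gives the converse almost surely.

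\section{Counterexamples}\label{sec:counter}

The original proof of the actor theorem has two gaps. It quotes the lemma of \citet{kushner1978} without the hypothesis that the iterates return to a compact part of the basin. It also treats the critic as bounded while the policy moves, although this was shown only for a fixed policy. Neither gap can be closed.

In both examples $K=1$, all weights equal $1$, and the latent reward is the common reward. One agent has actions $\{0,1\}$. Any others have a single action and a single parameter value, and are omitted. We take $\alpha_t=(t+27)^{-2/3}$ and $\beta_t=(t+27)^{-1}$.

\subsection{An Actor That Stays at an Unstable Equilibrium}

\noindent\textbf{Environmental Setup.} There is one state, the reward and the feature both equal $a$, and $\pi_\theta(1)=\frac14+\frac12\theta^2$ on $\Theta=[-1,1]$. The average reward has a strict minimum at $0$, and all assumptions hold.

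\medskip
\noindent\textbf{Main Results.} With $q=\pi_\theta(1)$, equation \eqref{eq:fixed} reads $q(1-q)(1-\omega)=0$. Thus $\omega_\theta=1$ and $g(\theta)=\theta$, so the asymptotically stable equilibria are $\pm1$. But the score vanishes at $0$, so $\theta_0=0$ gives $\theta_t=0$ for all $t$.

\subsection{An Actor That Oscillates Despite a Globally Stable Equilibrium}

\noindent\textbf{Environmental Setup.} Let $\epsilon=1/100$, $\kappa=1-2\epsilon$ and $\mathcal S=\{-1,1\}$. Whatever the action, state $-1$ moves to $1$, while state $1$ moves to $-1$ with probability $1-\epsilon$ and otherwise stays. Set
\[
\phi(s,a)=1+a,\qquad f_t=\frac{1-s_t}{2},\qquad \pi_\theta(1|s)=\frac{1+s\theta}{2},\qquad\Theta=[-\kappa,\kappa].
\]
The average reward is constant, so every $\theta$ minimizes it, and all assumptions hold. Start from $s_0=1$, $\theta_0=-\kappa$, $\mu_0=0$ and $\omega_0=w$.

\medskip
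\noindent\textbf{Main Results.} A large critic makes the actor jump between the ends of $\Theta$. The executed action and the target action then come from different policies, which makes the critic larger still.

\begin{Proposition}\label{prop:counter}
In this example, $0$ is an asymptotically stable equilibrium of \eqref{eq:ode} whose basin is all of $\Theta$. Yet, with probability tending to $1$ as $w\to\infty$, we have $\omega_t\to\infty$ and $\theta_{t+1}=\kappa s_t$ for all $t$, and $\theta_t$ does not converge.
\end{Proposition}

The proof is in Appendix~\ref{app:counter}.

\section{Conclusion and Limitations}

Almost sure convergence of the LOD critics follows from a second-moment identity and a deterministic contraction. The actor guarantee is false in its original form, and Theorem~\ref{thm:actor} identifies the paths on which its conclusion holds.

Our argument gives no rate, and it uses bounded coefficients and deterministic stepsizes. The corrected actor theorem is conditional: whether the iterates reach the basin of a stable equilibrium depends on the game and on the initialization. The last two steps of its proof are the usual ODE method, written out in full, and we claim no simplification there.

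\appendix

\section{Related Work}\label{app:related}

\textbf{Almost Sure Convergence of Linear TD.} The average-reward result, and the positive definiteness behind it, are due to \citet{tsitsiklis1999}. The closest proof to ours is that of \citet[Proposition 4.8]{bertsekas1996}, from which we take the idea of freezing the iterate over blocks of fixed weight. \citet{qian2026} let the weights shrink and obtain rates. \citet{zhang2025} formalizes that approach for stepsizes $(t+2)^{-\nu}$ with $2/3<\nu<1$. These proofs split the block error into a martingale term, a mixing bias and a freezing error, bound each in terms of the iterate, and apply a supermartingale theorem. In our proof only the freezing error needs such a bound. Other recent treatments use an ODE at infinity \citep{liu2025} or a Poisson-corrected drift \citep{liu2026}. The short induction of \citet{mitra2024} addresses finite-time mean-square error. Several of these works give rates or cover nonlinear recursions, which we do not.

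\medskip
\noindent\textbf{Sample-Path Stochastic Approximation.} Separating a noise condition from a deterministic argument goes back at least to \citet{kushner1978}. See \citet{kulkarni1996} and \citet{wang1996} for equivalent conditions, and \citet{kouritzin1996} and \citet{tadic2001} for linear recursions and TD learning. Lemma~\ref{lem:lin} belongs to this tradition. For bounded sequences, $X_t\approx0$ is a form of the Kushner--Clark condition. The usual form takes a supremum over partial sums in a sliding window, and is checked by a maximal inequality or a strong limit theorem. Using disjoint blocks of arbitrarily small weight removes that step. The device resembles Rajchman's proof of the strong law for uncorrelated variables, and the repeated conditioning in Lemma~\ref{lem:avg}(b) is a finite version of the decomposition in \citet{mcleish1975}. Our contribution is to combine these ideas so that the general limit theorems are no longer needed.

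\medskip
\noindent\textbf{Two-Timescale Actor-Critic.} Steps 3 and 4 of Appendix~\ref{app:actor} follow the method of \citet{kushner1978}. Damping the actor when the critic is large appears in \citet{konda2003}. \citet{mahadevan2026} prove two-timescale stability for noise from a fixed Markov chain, whereas in Proposition~\ref{prop:counter} the actor controls the sampling. The feature values $1$ and $2$ in that example come from the divergence example of \citet{tsitsiklis1996}. Cycling of gradient dynamics in games \citep{mazumdar2018} is a separate obstacle to convergence of the actor.

\section{Proofs of the Theoretical Results}

\subsection{Proof of Lemma~\ref{lem:avg}}\label{app:avg}

Working entry by entry, we may take $X_t$ real.

(a) The variables $Y_t=X_t-\E[X_t|\F_t]$ are uniformly bounded and orthogonal, and the blocks are deterministic and disjoint. Therefore
\[
\E\sum_nS_n(Y)^2=\sum_t\eta_t^2\,\E Y_t^2<\infty.
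\]
So $S_n(Y)\to0$ almost surely, for each of the countably many $\delta$.

(b) Let $p$ be the transition matrix. Apply (a) repeatedly, delaying the filtration by one more step each time. Almost surely, for every $m$,
\[
X_t\approx h(s_t)\approx(ph)(s_{t-1})\approx\dots\approx(p^mh)(s_{t-m}).
\]
By \eqref{eq:trivial}, $\limsup_n|S_n(X-\bar h)|\le\delta\max_s|(p^mh)(s)-\bar h|$. The right side tends to $0$ as $m\to\infty$, because $p^m(s,s')\to d(s')$ for a finite irreducible aperiodic chain. \qed

\subsection{Proof of Lemma~\ref{lem:lin}}\label{app:lin}

Let $L$ bound $\|A_t\|$ and $\|b_t\|$, and let $C$ denote constants that depend only on $L$. Fix $\delta$. For large $n$, the block $\I_n$ is nonempty and has weight at most $2\delta$, and $x^\top S_n(A)x\ge c\delta\|x\|^2$ for all $x$. Expanding $\|x-S_n(A)x\|^2$ gives
\[
\|I-S_n(A)\|\le(1-2c\delta+4L^2\delta^2)^{1/2}\le1-c\delta+2L^2\delta^2.
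\]
Let $z_n$ be the iterate at the first index of $\I_n$. Since $\|x_{t+1}-x_t\|\le L\eta_t(1+\|x_t\|)$, the quantity $1+\|x_t\|$ grows by a factor of at most $e^{2L}$ within the block. Hence
\begin{equation}\label{eq:within}
\|x_t-z_n\|\le C\delta(1+\|z_n\|),\qquad t\in\I_n.
\end{equation}
Summing the recursion over the block gives
\[
z_{n+1}=(I-S_n(A))z_n+S_n(b)-\sum_{t\in\I_n}\eta_tA_t(x_t-z_n),
\]
and so
\[
\|z_{n+1}\|\le(1-c\delta+C\delta^2)\|z_n\|+C\delta^2+\|S_n(b)\|.
\]
For small $\delta$ the coefficient of $\|z_n\|$ is at most $1-c\delta/2\in(0,1)$. Therefore
\[
\limsup_n\|z_n\|\le\frac{2}{c\delta}\Big(C\delta^2+\limsup_n\|S_n(b)\|\Big)<\infty,
\]
and $x_t$ is bounded by \eqref{eq:within}. If $b_t\approx0$, this bound equals $2C\delta/c$, and \eqref{eq:within} gives $\limsup_t\|x_t\|=O(\delta)$. Let $\delta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:critic}}\label{app:critic}

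Drop the index $k$ and take $\eta_t=\alpha_t$. Equation \eqref{eq:fixed} says $A_\theta\omega=b_\theta$, where
\[
A_\theta=\Phi^\top D_\theta(I-P^\theta)\Phi,\qquad b_\theta=\Phi^\top D_\theta(R-J_\theta\one).
\]
Let $y,y'$ be consecutive state-action pairs of the stationary chain, and let $Q=\Phi u$. Since $y$ and $y'$ have the same law,
\[
u^\top A_\theta u=\E\big[Q(y)(Q(y)-Q(y'))\big]=\tfrac12\E\big[(Q(y)-Q(y'))^2\big].
\]
If this vanishes, then $Q$ is constant by irreducibility, and $u=0$ by Assumption~\ref{a5}. So $u^\top A_\theta u\ge2c\|u\|^2$ for some $c>0$, and $\omega_\theta=A_\theta^{-1}b_\theta$ is the unique solution.

By Lemma~\ref{lem:avg}(b), applied with $\hat f_t=f_t+o(1)$ in place of $f_t$, almost surely
\[
f_t\approx J_\theta,\qquad (f_t-J_\theta)\phi_t\approx b_\theta,\qquad A_t:=\phi_t(\phi_t-\tilde\phi_t)^\top\approx A_\theta.
\]
Fix such a path. The error $x_t=\mu_t-J_\theta$ satisfies $x_{t+1}=x_t+\alpha_t(f_t-J_\theta-x_t)$, so $\mu_t\to J_\theta$ by Lemma~\ref{lem:lin}. The error $x_t=\omega_t-\omega_\theta$ satisfies $x_{t+1}=x_t+\alpha_t(b_t-A_tx_t)$ with the bounded sequence
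\[
b_t=(f_t-\mu_t)\phi_t-A_t\omega_\theta\approx b_\theta-A_\theta\omega_\theta=0.
\]
Lemma~\ref{lem:lin} now gives $\omega_t\to\omega_\theta$. \qed

\medskip
\noindent\textbf{Scope.} If the target action is also the next executed action, include $a_t$ in $\F_t$ and apply Lemma~\ref{lem:avg}(b) to the chain $(s_t,a_t)$. Nothing else changes.

Aperiodicity cannot be dropped under Assumption~\ref{a3}. Take one action, $s_t=t\bmod2$, $\phi_t=f_t=s_t$ and $\alpha_t=(1+s_t)/(t+2)$. Then $A_t=f_t\approx2/3$, so Lemma~\ref{lem:lin} gives $\mu_t\to2/3$ and $\omega_t\to1/3$. The solution of \eqref{eq:fixed} is $1/2$.

\subsection{Proof of Theorem~\ref{thm:actor}}\label{app:actor}

The policy is Lipschitz on $\Theta$. The vectors $d_\theta$ and $\omega_\theta^k$ solve nonsingular linear systems, so by compactness $d_\theta$, $J_\theta^k$, $A_\theta$ and $\omega_\theta^k$ are Lipschitz too. Compactness also gives a single $c>0$ with $u^\top A_\theta u\ge2c\|u\|^2$ for all $\theta\in\Theta$. All claims below hold almost surely on $\mathcal E$.

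\medskip
\noindent\textbf{Step 1: Averaging under a moving policy.} Let $X_t$ be uniformly bounded and $\F_{t+1}$-measurable, with $\E[X_t|\F_t]=h(\theta_t,s_t)$ for a continuous $h$. We claim that, for either stepsize sequence,
\begin{equation}\label{eq:moving}
X_t\approx\bar h(\theta_t),\qquad\text{where }\bar h(\theta)=\sum_sd_\theta(s)h(\theta,s).
\end{equation}
Put $h_j(\theta,\cdot)=p_\theta^jh(\theta,\cdot)$. By uniform continuity and then Lemma~\ref{lem:avg}(a),
\[
h_j(\theta_{t-j},s_{t-j})\approx h_j(\theta_{t-j-1},s_{t-j})\approx h_{j+1}(\theta_{t-j-1},s_{t-j-1}).
\]
Thus $X_t\approx h_m(\theta_{t-m},s_{t-m})$ for every $m$, and also $\bar h(\theta_t)\approx\bar h(\theta_{t-m})$. The continuous functions $\max_s\|h_m(\theta,s)-\bar h(\theta)\|$ decrease to $0$ as $m\to\infty$, and do so uniformly by Dini's theorem. Now \eqref{eq:trivial} gives \eqref{eq:moving}.

\medskip
\noindent\textbf{Step 2: The critic.} Drop $k$ and use the stepsizes $\alpha_t$. By \eqref{eq:moving},
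\[
f_t\approx J_{\theta_t},\qquad A_t\approx A_{\theta_t},\qquad e_t:=(f_t-J_{\theta_t})\phi_t-A_t\omega_{\theta_t}\approx0.
\]
Lemma~\ref{lem:lin} shows first that $\mu_t$ is bounded and then that $\omega_t$ is bounded. Hence $G_t=(G_t^i)_i$ is bounded, and $\theta_t$, $J_{\theta_t}$ and $\omega_{\theta_t}$ have increments $O(\beta_t)=o(\alpha_t)$. Apply Lemma~\ref{lem:lin} to $\mu_t-J_{\theta_t}$, with $b_t=f_t-J_{\theta_t}+o(1)$, and then to $\omega_t-\omega_{\theta_t}$, with $b_t=e_t+o(1)$. Both errors tend to $0$, which proves (i).

With truncated steps, $\mathcal E$ always holds and Steps 1 and 2 are unchanged. Since $G_t$ is bounded, the truncation is eventually inactive, so the remaining steps apply as well.

\medskip
\noindent\textbf{Step 3: Limit paths solve the ODE.} Now use the stepsizes $\beta_t$. By (i) and Assumption~\ref{a4},
\[
G_t^i=\Psi^i(\theta_t,s_t,a_t)\sum_k\gamma_i(k)\omega^k_{\theta_t}+o(1),
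\]
so $G_t\approx g(\theta_t)$ by \eqref{eq:moving}. Let $\tau_t=\beta_0+\dots+\beta_{t-1}$, and let $\bar\theta$ be the piecewise linear path with $\bar\theta(\tau_t)=\theta_t$. It is Lipschitz and lies in $\Theta$. By the Arzel\`a--Ascoli theorem, every sequence $\sigma_\ell\to\infty$ has a subsequence along which $\bar\theta(\sigma_\ell+\cdot)$ converges locally uniformly to a Lipschitz path $x$. We show that $x$ is a solution.

The projection is nonexpansive, so for $w\in\Theta$,
\[
\|\theta_{t+1}-w\|^2-\|\theta_t-w\|^2\le2\beta_t\langle G_t,\theta_t-w\rangle+\beta_t^2\|G_t\|^2.
\]
Fix $0\le u<v$ and sum over the $t$ with $\sigma_\ell+u\le\tau_t<\sigma_\ell+v$. This range consists of $O(1/\delta)$ whole blocks and at most two partial ones, and $\theta_t$ varies by $O(\delta)$ on each. Replacing $G_t$ by $g(\theta_t)$ therefore costs $o(1)+O(\delta^2)$ on a whole block and $O(\delta)$ on a partial one. Letting $\ell\to\infty$ and then $\delta\to0$ gives
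\[
\|x(v)-w\|^2-\|x(u)-w\|^2\le2\int_u^v\langle g(x(\tau)),x(\tau)-w\rangle\,d\tau.
\]
Let $u>0$ be a point of differentiability. Write $x,\dot x$ for the values there, and put $\nu=g(x)-\dot x$. Dividing by $v-u$ and letting $v\downarrow u$ gives $\langle\nu,w-x\rangle\le0$ for all $w\in\Theta$. Taking $w=x(u\pm h)$ with $h\downarrow0$ gives $\langle\nu,\dot x\rangle=0$. For $w_h=\mathcal L_0(x+hg(x))$, these two facts and the nearest-point property give
\begin{align*}
h^2\|\nu\|^2+\|x+h\dot x-w_h\|^2&\le\|x+hg(x)-w_h\|^2\\
&\le\|x+hg(x)-x(u+h)\|^2=h^2\|\nu\|^2+o(h^2).
\end{align*}
Hence $w_h=x+h\dot x+o(h)$, which is \eqref{eq:ode}.

\medskip
\noindent\textbf{Step 4: Capture by a stable set.} Let $\Delta(\sigma)=\dist(\bar\theta(\sigma),\K)$. Some limit path starts at the given cluster point and therefore converges to $\K$. So $\liminf_{\sigma\to\infty}\Delta(\sigma)=0$.

Suppose $\limsup_{\sigma\to\infty}\Delta(\sigma)>\varepsilon>0$. Decrease $\varepsilon$ so that all points of $\Theta$ within $\varepsilon$ of $\K$ lie in the basin. Choose $\rho\in(0,\varepsilon)$ so that solutions starting at distance at most $\rho$ stay within $\varepsilon/2$ of $\K$. By continuity, there are intervals $[\sigma_\ell,\sigma_\ell']$ with $\sigma_\ell\to\infty$ on which $\Delta\ge\rho$, with $\Delta(\sigma_\ell)=\rho$ and $\Delta(\sigma'_\ell)=\varepsilon$.

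Pass to a subsequence along which $\bar\theta(\sigma_\ell+\cdot)$ converges. The limit is a solution starting at distance $\rho$. It stays within $\varepsilon/2$ of $\K$, and it is within $\rho/2$ at some time $T$. For large $\ell$, the first fact gives $\sigma'_\ell>\sigma_\ell+T$ and the second gives $\Delta(\sigma_\ell+T)<\rho$. This contradiction proves (ii). \qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\textbf{The ODE.} The stationary mean of the state is $\bar s=\epsilon/(2-\epsilon)\in(0,1)$. In the notation of Appendix~\ref{app:critic}, $A_\theta$ is a positive number, and
\[
b_\theta=\operatorname{Cov}(\phi,f)=-\frac{\theta(1-\bar s^2)}{4},\qquad g(\theta)=\frac{\bar s}{2}\,\omega_\theta=\frac{\bar s\,b_\theta}{2A_\theta}.
\]
So $g$ is continuous and has the sign of $-\theta$. This proves the first claim.

\medskip
\noindent\textbf{An auxiliary process.} Put $s_{-1}=-1$. Consider the process in which $\theta_t=\kappa s_{t-1}$ is imposed for all $t$. Couple it with the algorithm by using the same states, and the same independent uniform variables to draw actions. It does not depend on $w$.

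In this process let $\xi_t=\phi_t(\tilde\phi_t-\phi_t)\in\{-2,0,1\}$. Given $\F_{t-1}$, with probability at least $(1-\epsilon)^4$ we have $s_{t+1}=-s_t=s_{t-1}$, $a_t=0$ and $\tilde a_{t+1}=1$, in which case $\xi_t=1$. Two applications of Lemma~\ref{lem:avg}(a), with $\eta_t=\alpha_t$, give almost surely
\[
\xi_t\approx\E[\xi_t|\F_{t-1}]\ge1-12\epsilon=0.88.
\]
Summing over blocks, $\sum_{u\le t}\alpha_u(\xi_u-\frac14)\ge0.6\sum_{u\le t}\alpha_u$ for large $t$. Define
\[
W_t=\prod_{u=0}^t\big(1+\alpha_u(\xi_u-\tfrac14)\big),\qquad W_{-1}=1.
\]
Each factor lies in $[\frac34,\frac54]$ because $\alpha_u\le\frac19$. Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac14$ and $\sum_{u\le t}\alpha_u\sim3t^{1/3}$, we get $\log W_t\ge t^{1/3}$ for large $t$. Thus $Z=\inf_{t\ge0}\beta_tW_t>0$ almost surely, and $\mathbb P(wZ\ge400)\to1$ as $w\to\infty$.

\medskip
\noindent\textbf{The algorithm follows it.} Let $w\ge8$ and $wZ\ge400$. We show by induction that the algorithm has $\theta_t=\kappa s_{t-1}$ and $\omega_t\ge wW_{t-1}\ge8$. This holds at $t=0$. If it holds at time $t$, the two processes draw the same $a_t$ and $\tilde a_{t+1}$. Since $f_t,\mu_t\in[0,1]$ and $\phi_t\in\{1,2\}$,
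\[
\omega_{t+1}\ge(1+\alpha_t\xi_t)\omega_t-2\alpha_t\ge\big(1+\alpha_t(\xi_t-\tfrac14)\big)\omega_t\ge wW_t\ge\frac{400}{\beta_t}\ge8.
\]
With $q=\pi_{\theta_t}(1|s_t)\in[\epsilon,1-\epsilon]$,
\[
\beta_ts_tG_t=\beta_t\omega_{t+1}\frac{(a_t-q)^2}{2q(1-q)}\ge\frac{\epsilon\beta_t\omega_{t+1}}{2}\ge2.
\]
This exceeds the length of $\Theta$, so the projection returns $\theta_{t+1}=\kappa s_t$, completing the induction. In particular $\omega_t\to\infty$. Almost surely both states occur infinitely often, so $\theta_t$ does not converge. \qed

\end{document}
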